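# Stable Identification of Multistage Ranking Models from Their P-matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu's ranking generator selects $n$ items one at a time, with a new vector of weights at each stage. Xu proved that positive weights are determined by the P-matrix, the table of item-position probabilities. We make this theorem quantitative.

Let $K_n$ be the least constant such that, for all positive weights, the total variation distance between two ranking populations is at most $K_n$ times the largest such distance between corresponding columns of their P-matrices. We prove that $(n-11)!/5^{n-11}\le K_n<2n^{n-2}$ for $n\ge12$. Hence $K_n=n!\,e^{O(n)}$, with the error in the exponent bounded on both sides.

If in both models the weights of each stage differ by a factor of at most $\kappa<2$, we prove a bound that does not depend on $n$: the Kullback–Leibler divergence between the populations is at most a constant, depending only on $\kappa$, times the squared Hellinger distance between the P-matrices. We also show that Xu's conjecture, that every positive P-matrix can be produced, holds exactly for $n\le3$.

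# Chapter 1. Introduction

A survey in which people rank $n$ objects has $n!$ possible answers. Its results are often reported in a much smaller table, giving the proportion of people who put object $i$ in position $j$. This table is the P-matrix.

Xu [15] proposed a generator whose parameters, collected in a C-matrix, are fitted to this table. The main theorem of that report (its Theorem 2) says that different C-matrices produce different P-matrices. But a table obtained from data contains sampling error, and the fitting algorithm stops at a finite precision. We therefore need to know whether two generators with *nearly* the same P-matrix have nearly the same ranking population. Uniqueness gives no such estimate.

We obtain the following answers.

- For arbitrary positive weights, the population is a Lipschitz function of the P-matrix. The constant is less than $2n^{n-2}$, however small the weights are (Theorem 1).
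- This bound is optimal up to a factor exponential in $n$. For $n\ge12$, the constant is at least $(n-11)!/5^{n-11}$ (Theorem 3).
- If the weights within each stage of both models have ratio at most $\kappa<2$, then an inequality between divergences holds with a constant independent of $n$ (Theorem 2). In this class, the P-matrix of $N$ rankings suffices to estimate the population with expected divergence $O_\kappa(n^2/N)$.

Chapter 2 reviews earlier work. Chapter 3 proves the two upper bounds, and Chapter 4 gives examples showing their limits. Chapter 5 settles Xu's conjecture, and Chapter 6 lists what remains open.

# Chapter 2. Review of Related Theory

## 2.1 Multistage models

The model of Luce [10] and Plackett [12] uses the same weights at every stage. Xu [15] lets them change freely. (A journal article on the model is [16]; our references are to the report.) Xu's uniqueness proof considers the first stage at which two models differ, and an item whose weight ratio is largest there. Lemma 1 below extends this comparison from one item to all initial segments of the ratio order.

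Seshadri, Ragain and Ugander [14] give risk bounds for maximum likelihood in repeated selection models. Their estimators use the observed rankings, whereas we use only the P-matrix.

## 2.2 Matrix scaling

When the distribution of the available set is known, fitting one stage is a matrix scaling problem; see Qu, Galichon, Gao and Ugander [13] for this connection. Uniqueness for such problems is classical [5]. Quantitative stability has been studied by Eckstein and Nutz [7] and by Duan, Lyu and Powell [6], among others. Malavolta, Nieuwboer, Ramachandran and Walter [11] show that a scaling can be exponentially sensitive to the matrix being scaled.

These results concern one scaling problem. Here there are $n-1$ of them, and the solution of each determines an unobserved marginal of the next. Our question is how errors accumulate along this chain. We know of no earlier quantitative form of Xu's theorem.

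## 2.3 Sampling without replacement

Ben-Hamou, Peres and Salez [2] prove concentration for weighted sampling with fixed weights. We need changing weights, as well as conditioning on the survival of an item. For this we use the path coupling idea of Bubley and Dyer [3] and the Azuma–Hoeffding inequality [9]. The passage from sums of influences to variances in Lemma 4 is the one used for spectral independence [1].

An inequality of Carlen, Lieb and Loss [4], in its entropy form, bounds the divergences of the marginals of a random permutation from uniform by the divergence of the whole permutation. Theorem 2 goes in the opposite direction.

# Chapter 3. Stability of the Ranking Generator

## 3.1 The description of the model

Let $n\ge2$. A C-matrix $\mathbf C=(c_{ij})$ has $n$ rows and $n-1$ columns. Its entries are positive unless we say otherwise, and multiplying a column by a constant does not change the model.

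For a vector $a$ and a set $R$, write $a(R)=\sum_{i\in R}a_i$. If $R$ is the set of available items at stage $j$, and $c$ is column $j$, the generator puts item $i\in R$ in position $j$ with probability

$$q(i\mid R)=c_i/c(R).$$

The last item takes position $n$. Let $Q$ be the law of the ranking, and let $\mathbf P=(p_{ij})$ be its P-matrix. Primes refer to a second C-matrix $\mathbf C'$. If the available set has law $\mu$, we write $\mu q$ for the law of the selected item.

We use total variation distance $\mathrm{TV}$, Kullback–Leibler divergence $\mathrm{KL}$, and, for nonnegative arrays, the Hellinger distance

$$H(x,x')=\Big(\sum_s\big(\sqrt{x_s}-\sqrt{x'_s}\big)^2\Big)^{1/2}.$$

Put

$$\Delta_j=\tfrac12\sum_i|p_{ij}-p'_{ij}|,\qquad \Delta=\max_j\Delta_j .$$

Let $K_n$ be the least constant such that $\mathrm{TV}(Q,Q')\le K_n\Delta$ for all positive $\mathbf C,\mathbf C'$.

## 3.2 Arbitrary weights

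**Lemma 1.** *For positive weight vectors $c,c'$ and any law $\mu$ on nonempty sets,*

$$E_\mu\,\mathrm{TV}\big(q(\cdot\mid R),q'(\cdot\mid R)\big)\le(n-1)\,\mathrm{TV}(\mu q,\mu q').$$

**Proof**

Number the items so that $g_i=c'_i/c_i$ is nonincreasing. With $\bar g_R=\sum_i q(i\mid R)g_i$, we have

$$q'(i\mid R)-q(i\mid R)=q(i\mid R)\,(g_i/\bar g_R-1).\tag{3.1}$$

This is nonnegative up to some index and nonpositive afterwards, and its sum is zero. Its partial sums $S_1(R),\dots,S_{n-1}(R)$ are therefore nonnegative, and their maximum is the total variation distance. Bound the maximum by the sum, and use $E_\mu S_k\le\mathrm{TV}(\mu q,\mu q')$. ∎

**Theorem 1.** *Let $\tau_j$ be the total variation distance between the laws of the first $j$ selections under $\mathbf C$ and $\mathbf C'$. For $1\le j\le n-1$,*

$$\tau_j\le(2n^{j-1}-1)\max_{k\le j}\Delta_k .\tag{3.2}$$

*In particular, $K_n\le2n^{n-2}-1$.*

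**Proof**

Let $\mu,\mu'$ be the laws of the available set at stage $j$. Then

$$\mathrm{TV}(\mu q,\mu q')\le\mathrm{TV}(\mu q,\mu'q')+\mathrm{TV}(\mu',\mu)\le\Delta_j+\tau_{j-1}.$$

By the triangle inequality and Lemma 1,

$$\tau_j\le\tau_{j-1}+E_\mu\mathrm{TV}\big(q(\cdot\mid R),q'(\cdot\mid R)\big)\le n\tau_{j-1}+(n-1)\Delta_j.$$

Since $\tau_1=\Delta_1$, induction gives (3.2). ∎

Any two items are jointly available at any stage $j\le n-1$ with positive probability. Hence $Q$ determines every column of $\mathbf C$ up to scale, and the case $\Delta=0$ is Xu's theorem.

Inequality (3.2) passes to limits. It therefore also covers zero weights, provided that the generator never meets a set of total weight zero.

## 3.3 Balanced weights

Call $\mathbf C$ *$\kappa$-balanced* if, in each column, the largest weight is at most $\kappa$ times the smallest. Different columns may be unrelated.

Throughout this section, $1\le\kappa<2$, and all C-matrices are $\kappa$-balanced, with entries scaled to lie in $[1,\kappa]$. We write $A\lesssim B$ if $A\le KB$ for a constant $K$ depending only on $\kappa$.

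Let $U_m$ be the available set when $m$ items remain. Two sets of equal size are *neighbours* if they differ by one exchange. A function is *$\lambda$-Lipschitz* if it changes by at most $\lambda$ between neighbours.

**Lemma 2.** *Selections with the same weights from two neighbouring sets of size $M\ge2$ can be coupled so that the remaining sets are equal or neighbours, and are equal with probability at least $1/(\kappa M)$.*

**Proof**

Let the sets be $S=B\cup\{y\}$ and $S'=B\cup\{y'\}$, with $c_y\ge c_{y'}$. For each $x\in B$, let both lose $x$ with probability $c_x/c(S)\le c_x/c(S')$.

On the remaining event, $S$ becomes $B$. The set $S'$ either becomes a neighbour of $B$, or loses $y'$ and becomes $B$. The latter has probability $c_{y'}/c(S')\ge1/(\kappa M)$. ∎

**Lemma 3.** *For every item $i$ and every 1-Lipschitz function $F$ of $U_m$,*

$$\big|E[F\mid i\in U_m]-EF\big|\lesssim1,\qquad \Pr\big(|F-EF|>m^{3/4}\mid i\in U_m\big)\lesssim m^{-2}.$$

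**Proof**

The values of $F$ differ by at most $m$, so we may assume that $m$ exceeds any given constant depending on $\kappa$. Fix $\beta$ with $1/2<\beta<1/\kappa$, and put

$$\lambda_M=\prod_{k=m+1}^M(1-\beta/k)\asymp(m/M)^\beta .$$

Then $\sum_{M\ge m}\lambda_M^2\lesssim m$. By Lemma 2 and induction, $F_M(S)=E[F\mid U_M=S]$ is $\lambda_M$-Lipschitz.

For $S\ni i$, let $s_M(S)=\Pr(i\in U_m\mid U_M=S)$. Let $L_M\ge0$ be the least number such that $s_M(S)\le(1+L_M)s_M(S')$ for all neighbours containing $i$. Thus $L_m=0$. For $M>m$,

$$s_M(S)=(1-q(i\mid S))\,EY,\qquad Y=s_{M-1}(S\setminus\{X\}),$$

where $X$ is a weighted selection from $S\setminus\{i\}$. Define $Y'$ likewise for a neighbour $S'\ni i$. Couple the two selections by Lemma 2, and write $L=L_{M-1}$.

We always have $Y\le(1+L)Y'$, and the remaining sets coincide with probability at least $1/(\kappa M)$. Also $Y'\ge EY'/(1+L)$, because the sets $S'\setminus\{x\}$ are mutual neighbours. Finally, the factors $1-q(i\mid S)$ and $1-q(i\mid S')$ have ratio $1+O(M^{-2})$. Hence

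$$1+L_M\le\big(1+O(M^{-2})\big)\Big(1+L-\frac{L}{\kappa M(1+L)}\Big).$$

Dropping the negative term first gives $L_M\lesssim1/m$ for all $M$. For large $m$ we thus have $\kappa(1+L)\le1/\beta$, and so $L_M\le(1-\beta/M)L_{M-1}+O(M^{-2})$. It follows that

$$L_M\lesssim\lambda_M\sum_{k>m}\frac1{k^2\lambda_k}\lesssim\frac{\lambda_M}{m}.\tag{3.3}$$

Conditioned on $i\in U_m$, the process is still a Markov chain. From a set $S$ of size $M$, it selects $x\ne i$ with probability proportional to $q(x\mid S)s_{M-1}(S\setminus\{x\})$. By (3.3), this law differs from $q(\cdot\mid S)$ in total variation by at most

$$\kappa/M+L_{M-1}\lesssim\lambda_{M-1}/m.$$

Now $F-EF$ is the sum of the increments $F_{M-1}(U_{M-1})-F_M(U_M)$. Given $U_M$, such an increment ranges over an interval of length at most $\lambda_{M-1}$, and it has mean zero in the original chain. In the conditioned chain its mean is therefore $O(\lambda_{M-1}^2/m)$.

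These means have a sum that is $O(1)$ on every path, which proves the first claim. After subtracting them, the Azuma–Hoeffding inequality bounds the probability in the second claim by $2e^{-\Omega(\sqrt m)}$. ∎

**Lemma 4.** *Put $R=U_m$, $r_i=\Pr(i\in R)$ and $\|a\|^2=\sum_ir_ia_i^2$. For every real vector $a$ and every $w\in[1,\kappa]^n$:*

(a) $\operatorname{Var}a(R)\lesssim\|a\|^2$;

(b) $E\big[(a(R)-Ea(R))^2(w(R)-Ew(R))^2\big]\lesssim m^{3/2}\|a\|^2$;

(c) *if $m\ge2$, then* $\ \min_t\sum_ir_i(a_i-t)^2\lesssim m^{-1}E\sum_{i,k\in R}(a_i-a_k)^2$.

**Proof**

(a) Apply Lemma 3 to $F=\frac12\sum_{k\in R}\pm1$, choosing the sign of $k$ to be that of $\Pr(k\in R\mid i\in R)-r_k$. This gives

$$\sum_k|\operatorname{Cov}(1_{i\in R},1_{k\in R})|\lesssim r_i.$$

Then use $2|a_ia_k|\le a_i^2+a_k^2$.

(b) The function $w(R)$ is 1-Lipschitz. Let $G$ be the event $|w(R)-Ew(R)|>m^{3/4}$. Outside $G$, use (a). On $G$, use

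$$|w(R)-Ew(R)|\le m,\qquad (a(R)-Ea(R))^2\le2m\sum_{i\in R}a_i^2+2m\|a\|^2 .$$

Lemma 3 gives $\Pr(G\mid i\in R)\lesssim m^{-2}$, and hence also $\Pr(G)\lesssim m^{-2}$. So $G$ contributes $O(m\|a\|^2)$.

(c) We may assume that $Ea(R)=0$. Then

$$E\sum_{i,k\in R}(a_i-a_k)^2=2m\|a\|^2-2\operatorname{Var}a(R).$$

By (a), this is at least $m\|a\|^2$ when $m\ge m_1(\kappa)$. The same holds when $m=n$, since the variance is then zero.

For $m<M=\min(m_1,n)$, compare with $U_M$. Any two items of $U_M$ both survive to $U_m$ with conditional probability at least $(3\kappa)^{-m_1}$. Also $r_i\le\Pr(i\in U_M)$. Thus (c) for $M$ implies (c) for $m$. ∎

**Theorem 2.** *For $1\le\kappa<2$ there is a constant $K(\kappa)$ such that, for every $n$ and all $\kappa$-balanced $\mathbf C,\mathbf C'$,*

$$\mathrm{KL}(Q\,\|\,Q')\le K(\kappa)\,H(\mathbf P,\mathbf P')^2 .\tag{3.4}$$

**Proof**

Let $D_m$ be the divergence between the laws of the first $n-m$ selections. Thus $D_n=0$ and $D_1=\mathrm{KL}(Q\|Q')$.

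Fix $m\ge2$. Let $\mu,\mu'$ be the laws of $R=U_m$, with expectations $E,E'$ and inclusion probabilities $r,r'$. Let $c,c'$ and $p,p'$ be the columns of weights and probabilities for the next selection. Put

$$d^2=d_m^2=H(p,p')^2+H(r,r')^2/m .$$

We first show that

$$D_{m-1}-D_m\lesssim d_m^2+m^{-3/2}D_m .\tag{3.5}$$

*Step 1: a test function.* Put $g_i=c_i'/c_i$ and $v^2=E\operatorname{Var}_{q(\cdot\mid R)}(g)$. By the chain rule, (3.1), and the bound of divergence by chi-square distance, $D_{m-1}-D_m\lesssim v^2$.

Let $h=g-t$, where the constant $t$ is chosen so that $\sum_ir_ic_i'h_i=0$. Then $|h_i|\le\kappa$, and $t$ minimizes $\sum_i r_ic_i'(g_i-t)^2$. Lemma 4(c), together with $r_i'\le2r_i+2(\sqrt{r_i}-\sqrt{r_i'})^2$, gives

$$\sum_ir_ih_i^2\lesssim mv^2,\qquad\sum_ir_i'h_i^2\lesssim m(v+d)^2.\tag{3.6}$$

Set $a_i=c_i'h_i$ and $Z=c'(R)$, so that $Ea(R)=0$. By (3.1),

$$\sum_i\big(q'(i\mid R)-q(i\mid R)\big)h_i=\operatorname{Var}_{q(\cdot\mid R)}(g)/\bar g_R.$$

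Taking expectations, we obtain

$$v^2\lesssim E\frac{a(R)}Z-\sum_ip_ih_i=\sum_i(p_i'-p_i)h_i+(E-E')\frac{a(R)}Z.\tag{3.7}$$

*Step 2: the terms controlled by the P-matrix.* We use the following form of the Cauchy–Schwarz inequality:

$$\Big|\sum_s(x_s-x'_s)u_s\Big|\le H(x,x')\Big[\Big(\sum_s x_su_s^2\Big)^{1/2}+\Big(\sum_s x'_su_s^2\Big)^{1/2}\Big].\tag{3.8}$$

Put $\bar Z=EZ$ and $\bar Z'=E'Z$. Since $p_i\le\kappa r_i/m$ and $p_i'\le\kappa r_i'/m$, inequalities (3.6) and (3.8) give

$$\Big|\sum_i(p'_i-p_i)h_i\Big|\lesssim d(v+d),\qquad|E'a(R)|\lesssim md(v+d),\qquad|\bar Z'-\bar Z|\lesssim md.\tag{3.9}$$

Write

$$\frac{a(R)}Z=\frac{a(R)}{\bar Z}+\xi,\qquad|\xi|\le\frac{|a(R)|\,|Z-\bar Z|}{m^2}.$$

By (3.9), the first term contributes $O(d(v+d))$ to (3.7).

*Step 3: the remainder.* Lemma 4(b) gives $(E\xi^2)^{1/2}\lesssim m^{-3/4}v$. For the second model, put $\tilde a=a(R)-E'a(R)$ and expand

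$$a(R)(Z-\bar Z)=\tilde a\,(Z-\bar Z')+\tilde a\,(\bar Z'-\bar Z)+(E'a(R))(Z-\bar Z).$$

Apply Lemma 4(a),(b) to $\mathbf C'$, and use (3.6), (3.9) and $|Z-\bar Z|\le m$. The three terms have $L^2(\mu')$ norms at most constant multiples of

$$m^{5/4}(v+d),\qquad m^{3/2}d(v+d),\qquad m^2d(v+d).$$

Hence $(E'\xi^2)^{1/2}\lesssim(m^{-3/4}+d)(v+d)$.

We have $H(\mu,\mu')^2\le\min(2,D_m)$. So (3.7) and (3.8) yield

$$v^2\lesssim(v+d)\big(d+m^{-3/4}\sqrt{D_m}\big).$$

Therefore $v\lesssim d+m^{-3/4}\sqrt{D_m}$, which proves (3.5).

*Step 4: summation.* Since $\sum m^{-3/2}$ converges, iterating (3.5) gives $D_1\lesssim\sum_md_m^2$. It remains to prove

$$\sum_m H(r,r')^2/m\lesssim H(\mathbf P,\mathbf P')^2,$$

where $r,r'$ depend on $m$. This is a Hardy-type inequality, which we verify one item at a time.

Let $x_k$ be the probability that the item takes position $n-k+1$. Then $y_m=\sum_{k\le m}x_k$ is its probability of lying in $U_m$. We have $x_k\le\kappa y_k/k$ and $y_{k-1}\le(1-\frac1{2k})y_k$. Thus $(x_k/y_m)^{1/2}\lesssim(km)^{-1/4}$ for $k\le m$, and likewise in the second model. With $u_k=|\sqrt{x_k}-\sqrt{x_k'}|$,

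$$\big|\sqrt{y_m}-\sqrt{y'_m}\big|\le\sum_{k\le m}u_k\frac{\sqrt{x_k}+\sqrt{x_k'}}{\sqrt{y_m}+\sqrt{y_m'}}\lesssim\sum_{k\le m}u_k(km)^{-1/4}.$$

By Cauchy–Schwarz and $\sum_{k\le m}k^{-3/4}\lesssim m^{1/4}$,

$$\sum_m\frac{(\sqrt{y_m}-\sqrt{y_m'})^2}m\lesssim\sum_mm^{-5/4}\sum_{k\le m}k^{1/4}u_k^2\lesssim\sum_ku_k^2 .$$

Summing over the items completes the proof. ∎

**Corollary.** *Let $\mathbf F$ be the relative frequency matrix of $N$ independent rankings from a $\kappa$-balanced model, with $\kappa<2$. Among the $\kappa$-balanced models, choose one minimizing $H(\hat{\mathbf P},\mathbf F)$. Its population $\hat Q$ satisfies*

$$E\,\mathrm{KL}(Q\,\|\,\hat Q)\le4K(\kappa)\,n(n-1)/N.$$

**Proof**

A minimizer exists by compactness, and $H(\hat{\mathbf P},\mathbf P)\le2H(\mathbf F,\mathbf P)$. Also

$$EH(\mathbf F,\mathbf P)^2\le\sum_{i,j}\operatorname{Var}(F_{ij})/p_{ij}=n(n-1)/N.$$

Apply Theorem 2. ∎

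# Chapter 4. Examples

## 4.1 A factorial amplification of errors

The proof of Theorem 1 loses a factor of order $n$ at each stage. We now show that such losses can really accumulate.

The idea is to exchange the order of two items in a small fraction of the rankings. The exchange disturbs the next column of the P-matrix. We cancel this disturbance by a chain of further exchanges, whose length is proportional to the stage number. These disturb the following column, and the process repeats.

**Theorem 3.** *For $n\ge12$,*

$$K_n\ge2\prod_{k=5}^{n-7}\lfloor k/5\rfloor\ge\frac{(n-11)!}{5^{\,n-11}}.$$

*With Theorem 1, this gives $\log K_n=n\log n+O(n)$.*

**Proof**

*Step 1: the items.* Put $T=n-4$. The items are the *clocks* $1,\dots,T$, three *roots* $\rho_A,\rho_B,\rho_L$, and a spare item $z$. The roots have types $A,B,L$ respectively. Give the clocks the names

$$\ell_k=5k-4,\quad a_k^0=5k-3,\quad b_k^0=5k-2,\quad a_k^1=5k-1,\quad b_k^1=5k .$$

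The $a$'s have type $A$, the $b$'s type $B$, and the $\ell$'s type $L$. There are three opening stages, followed by *rounds* $1,\dots,T$. Round $t$ is stage $t+3$.

*Step 2: trees and flows.* Put $m_t=\lfloor(t-2)/5\rfloor$ for $6\le t<T$, and $m_T=0$. For $7\le t\le T$, with $\sigma=t\bmod2$, form the sequence of layers

$$\{a_k^{1-\sigma}:k\le m_{t-1}\},\ \ \ell_1,\ a_1^\sigma,\ b_1^\sigma,\ \ell_2,\ \dots,\ a_{m_t}^\sigma,\ b_{m_t}^\sigma,\ \ell_{m_t+1},\ \ \{b_k^{1-\sigma}:k\le m_{t-1}\}.$$

The two sets at the ends are the *blocks*. They are empty, and are omitted, when $t=7$. Every other layer is a single item. All these items are clocks smaller than $t$.

Direct an edge from each item to each item of the next layer. The result is a tree. Each edge either has exactly one end of type $L$, or is one of the edges $(a_k^\sigma,b_k^\sigma)$. For $t\le6$ there are no layers.

Define $f_7=1$ and $f_t=m_{t-1}f_{t-1}$ for $8\le t\le T$. In round $t$, let the flow $\phi_t(x,y)$ be $f_{t-1}$ on edges that meet a block, and $f_t$ on the other edges. Writing $e_x$ for a unit vector, we have

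$$\sum_{(x,y)}\phi_t(x,y)(e_y-e_x)=
\begin{cases}e_{\ell_2}-e_{\ell_1},&t=7,\\[2pt] f_{t-1}\sum_{k\le m_{t-1}}\big(e_{b_k^{1-\sigma}}-e_{a_k^{1-\sigma}}\big),&8\le t\le T.\end{cases}\tag{4.1}$$

*Step 3: the weights.* We use two small parameters. We will let $\varepsilon\to0$ first and then $\delta\to0$, keeping $n$ fixed.

In stage 1, the root $\rho_A$ has weight 1 and clock $t$ has weight $\delta^{n+t}$. Stage 2 is the same, with $\rho_B$ in place of $\rho_A$. In stage 3, the root $\rho_L$ has weight 1 and $z$ has weight $\delta^n$. All other weights in these stages are $\varepsilon^2$.

If round $t$ has $J$ layers, its weights are as follows.

| Items | Weight |
|---|---|
| clock $t$, and the root of the same type | $1$ |
| an item $x$ in the $k$th layer | $\gamma_{t,x}\,\varepsilon^{k+1}$ |
| the other roots and the other clocks smaller than $t$ | $\varepsilon^{J+3}$ |
| the clocks larger than $t$, and $z$ | $\varepsilon^{J+5}$ |

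The positive constants $\gamma_{t,x}$ will depend on $\delta$ but not on $\varepsilon$. Call the resulting population $Q^\varepsilon$.

*Step 4: the limit $Q^0$ as $\varepsilon\to0$.* In the limit, every selection is made among the available items with the least exponent of $\varepsilon$.

Call a clock *missing* if it was selected in stage 1 or 2. Before round $t$, call an available item *held* if it is a root or a clock smaller than $t$. After the opening, there is one held root for each missing clock, and possibly also $\rho_L$. Round $t$ then proceeds as follows.

- If clock $t$ is not missing, it is selected, with one exception. If the root of its type is held, then with probability $1/2$ that root is selected, and $t$ becomes held in its place.
- If clock $t$ is missing, a held item of least exponent is selected.

By induction, at most one item of each type is held, and there are enough held items for all missing clocks still to come. In particular, at most one item of each layer is available. Thus $Q^0$ does not depend on the constants $\gamma$. These statements remain true if, at a missing clock, we force the selection of another held item.

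For an edge $(x,y)$ of round $t$, let $\mathcal E=\mathcal E(t,x,y)$ be the following event: clock $t$ is missing, $x$ and $y$ are held before round $t$, and no available item has a smaller exponent than $x$.

Let $\mathcal E^*\subseteq\mathcal E$ impose two further conditions. Exactly two roots survive the opening, and the set of missing clocks is

- $\{t\}$, if the edge has an end of type $L$;
- $\{t,t+1\}$, if its ends have types $A$ and $B$.

The second case does not occur for $t=T$, since $m_T=0$.

The required opening has probability of order $\delta^{2n+t}$ in the first case, and $\delta^{2n+2t+1}$ in the second. Given that opening, $x$ and $y$ are held before round $t$ with probability at least $2^{-n}$. Indeed, it suffices to prescribe the fair choices that retain the two roots until rounds $x$ and $y$, and select them there.

There are only two ways for $\mathcal E\setminus\mathcal E^*$ to occur.

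1. All three roots survive the opening, and $t$ is missing. This has probability $O(\delta^{3n+t+1})$.
2. The edge has types $A,B$, only these two roots survive, and the other missing clock is some $u\ne t+1$. If $u<t$, only one item is held after round $u$, which is incompatible with $\mathcal E$. The case $u\ge t+2$ has probability $O(\delta^{2n+2t+2})$.

Since $t<n$, we conclude that

$$Q^0(\mathcal E)>0,\qquad Q^0(\mathcal E^*\mid\mathcal E)\to1\quad\text{as }\delta\to0.\tag{4.2}$$

*Step 5: the first-order term.* The graph of each round is a tree. We can therefore choose the constants so that, on every edge,

$$(\gamma_{t,y}/\gamma_{t,x})\,Q^0(\mathcal E(t,x,y))=\phi_t(x,y).$$

Distinct exponents in one stage differ by at least 2, except between successive layers. So along a history possible under $Q^0$, the selection probabilities have a term of order $\varepsilon$ only on the events $\mathcal E(t,x,y)$. There, this term moves probability $\varepsilon\gamma_{t,y}/\gamma_{t,x}$ from $x$ to $y$.

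Let $Q_{t,x,y}^{-}$ and $Q_{t,x,y}^{+}$ be the laws obtained by conditioning $Q^0$ on $\mathcal E(t,x,y)$, selecting $x$ or $y$ respectively in round $t$, and continuing by the limiting rules. Expanding the product of the selection probabilities gives, for fixed $\delta$,

$$Q^\varepsilon=Q^0+\varepsilon\sum_{t=7}^T\sum_{(x,y)}\phi_t(x,y)\big(Q^+_{t,x,y}-Q^-_{t,x,y}\big)+O(\varepsilon^2).\tag{4.3}$$

*Step 6: cancellation in the P-matrix.* On $\mathcal E^*$, the only held items are $x$ and $y$. The one not selected in round $t$ takes position $n$ if the edge has an end of type $L$. Otherwise it is selected in round $t+1$. All other positions are unaffected by the choice between $x$ and $y$.

By (4.2), as $\delta\to0$, the P-matrix of $Q^+_{t,x,y}-Q^-_{t,x,y}$ therefore tends to a matrix with just two nonzero columns. The column of round $t$ is $e_y-e_x$. The opposite vector appears in column $n$ or in the column of round $t+1$, according to the kind of edge.

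Consider the P-matrix of the double sum in (4.3), in this limit. For $8\le t\le T$, the edges $(a_k^{1-\sigma},b_k^{1-\sigma})$ of round $t-1$ contribute

$$f_{t-1}\sum_{k\le m_{t-1}}\big(e_{a_k^{1-\sigma}}-e_{b_k^{1-\sigma}}\big)$$

to the column of round $t$. This cancels (4.1). Among the first $n-1$ columns, only that of round 7 remains, and it equals $e_{\ell_2}-e_{\ell_1}$. Column $n$ is its negative, because the rows sum to zero. Hence the distance $\Delta$ between the P-matrices of $Q^\varepsilon$ and $Q^0$ satisfies

$$\lim_{\delta\to0}\lim_{\varepsilon\to0}\Delta/\varepsilon=1.\tag{4.4}$$

*Step 7: the distance between the populations.* Consider the event that the item selected in round $T$ does not have the least available exponent. It has probability zero under $Q^0$. By (4.3), its probability under $Q^\varepsilon$ is

$$\varepsilon\sum_{(x,y)}\phi_T(x,y)+O(\varepsilon^2)=2f_T\,\varepsilon+O(\varepsilon^2).$$

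Since $Q^0$ is a limit of populations with positive weights, $\mathrm{TV}(Q^\varepsilon,Q^0)\le K_n\Delta$. With (4.4), this gives $K_n\ge2f_T$. Finally,

$$f_T=\prod_{k=5}^{n-7}\lfloor k/5\rfloor,\qquad\lfloor k/5\rfloor\ge(k-4)/5 .$$

This proves the theorem. ∎

## 4.2 Four items with unbalanced weights

Theorem 2 needs some restriction on the weights, even when $n$ is fixed. Take $n=4$, and let the first two stages of both models be uniform. Let their third columns be

$$(1,\varepsilon^2,\varepsilon^3,\varepsilon^3)\quad\text{and}\quad(1,\varepsilon^2,2\varepsilon^3,2\varepsilon^3).$$

The set $\{2,3\}$ remains with probability $1/6$. Item 3 is then selected with probability asymptotic to $\varepsilon$ in one model and to $2\varepsilon$ in the other. So $\mathrm{KL}(Q\|Q')$ is at least a constant times $\varepsilon$.

On the other hand, $p_{14}$ and $p'_{14}$ are $O(\varepsilon^2)$. All other entries stay bounded away from zero and differ by $O(\varepsilon)$. Thus $H(\mathbf P,\mathbf P')^2=O(\varepsilon^2)$, and no finite constant makes (3.4) true for all positive weights.

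# Chapter 5. Which P-matrices Can Be Produced

Conjecture 1 of [15] states that every positive doubly stochastic matrix is produced by some C-matrix. Theorem 1 settles this quickly.

**Theorem 4.** *The conjecture holds for $n\le3$. It fails for every $n\ge4$, even if zero weights are allowed.*

**Proof**

The case $n=2$ is immediate. For $n=3$, take the first column of $\mathbf C$ from $\mathbf P$, and consider

$$\Phi(x)=\sum_kp_{k1}\log\sum_{i\ne k}e^{x_i}-\sum_ip_{i2}x_i .$$

This function is unchanged by adding a constant to all coordinates. If $x_1\ge x_2\ge x_3=0$, then

$$\Phi(x)\ge p_{13}(x_1-x_2)+p_{32}x_2.$$

The other orderings are similar, so $\Phi$ attains a minimum. The vanishing of the gradient there says that the weights $c_{i2}=e^{x_i}$ produce the second column of $\mathbf P$. The third column follows from the row sums.

For $n\ge4$, let every entry of $\mathbf P$ be $1/n$, except that

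$$p_{i,n-1}=\frac1{n^2},\quad p_{in}=\frac2n-\frac1{n^2}\quad(i=1,2),$$

and that these two values are interchanged for $i=3,4$. This matrix is positive and doubly stochastic.

Suppose that some C-matrix produces it. Apply (3.2) with $j=n-2$, comparing with uniform weights. It shows that the last two items form a uniformly random pair. This pair is $\{1,2\}$ with probability $2/(n(n-1))$, so

$$\frac2{n^2}=p_{1,n-1}+p_{2,n-1}\ge\frac2{n(n-1)},$$

which is a contradiction. ∎

# Chapter 6. Concluding remarks

Theorems 1 and 3 show that

$$\frac1{5e}-o(1)\le \frac{K_n^{1/n}}n\le1 .$$

We have not determined the exact exponential factor. The lower bound uses extreme weight ratios and populations that are very close to each other. It describes the worst amplification of small errors, and does not say that typical data behave in this way.

In Theorem 2, the condition $\kappa<2$ is used to make the squared influences $\lambda_M^2$ sum to $O(m)$. We do not know whether a constant independent of $n$ exists for larger fixed $\kappa$. Finally, the corollary is a statistical statement. We make no claim about the time needed to compute its estimator.
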